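# Adaptive Tracking Without an Exo-System: A Square-Root Law for Finite-Dimensional Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning controllers can track references that no exo-system generates. We ask how accurately they can do so under a disturbance of unknown asymptotic size $\sigma$. We consider discrete-time minimum-phase plants of relative degree one with measured state, and bounded references given on a finite moving horizon. For exo-system references and small plant uncertainty, a linear controller achieves an asymptotic error $O(\sigma)$.

For arbitrary references, we prove that every finite-dimensional controller with o-minimal equations has worst-case asymptotic error at least $c\sqrt\sigma$ for small $\sigma$, where $c>0$ depends on the controller. This covers every fixed formula built from arithmetic, exponentials, logarithms and case distinctions. It holds even if only one actuator gain is unknown, within an arbitrarily short interval.

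The exponent is sharp. For compact sets of controllable plants of this type and a sufficiently long fixed horizon, we construct such a controller with error $O(\sqrt\sigma)$. With unbounded memory, the error $2\sigma$ is attainable.

**Keywords:** Adaptive Control, Reference Tracking, Internal Model Principle, Bursting, Fundamental Limits

## 1. Introduction

Tracking control for unknown plants is a central task of adaptive control and Reinforcement Learning. A controller in long-term operation should track exactly when the disturbance vanishes, track nearly exactly when the disturbance is small, and recover from temporary faults.

Existing methods fall into two groups. The first assumes that an exo-system $r_{k+1}=F_{\rm ref}r_k$ generates the reference, as in Q-learning for an augmented state [1]. In this setting the internal model principle [2] meets all three requirements with a linear controller, provided that the plant uncertainty is small.

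The second group admits arbitrary references. It includes classical one-step-ahead adaptive control [3] and the method of Köpf, Westermann, Flad and Hohmann [4], which is our starting point. They place a moving window of the reference in the Q-function and prove convergence for exact, sufficiently exciting data. They suggest stopping the learning process afterwards and restarting it when the Bellman error grows.

An arbitrary reference need not be exciting, however. Small disturbances can then corrupt what has been learned and cause error bursts [5]. Tsakalis [6] derived lower bounds on such bursts for a wide class of estimators. The known remedies give up part of the goal:

- Dead zones need a disturbance bound [7, Section 11.5].
- Linear-like closed-loop estimates [8] bound the signals, but do not bound the tracking error by the disturbance alone.
- The continuous-time design [9] regulates to a prescribed positive tolerance.

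Obstructions to finite-dimensional regulation are known for unstructured nonlinear perturbations [10] and for linear internal models of time-varying plants [11]. To our knowledge, the best accuracy of a finite-dimensional nonlinear controller for arbitrary references has not been determined, even for a linear plant with one unknown parameter.

Our idea is to use an actuator whose gain differs slightly between many amplitude ranges. Viewed from one range, all smaller ranges act as a small disturbance. A controller with error $o(\sqrt\sigma)$ must therefore learn every one of these gains and recall any of them within the horizon. A fixed formula cannot do this.

For minimum-phase plants of relative degree one with $n$ measured states and $m$ inputs, this paper contributes:

- A lower bound $c\sqrt\sigma$, for small $\sigma$, for every finite-dimensional o-minimal controller and every finite horizon, whenever the actuator gain is uncertain. Switching, probing and time variation are allowed.
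- A controller of this class with error $O(\sqrt\sigma)$ for any compact set of controllable plants, if the horizon is at least $(m+1)(n+1)$. It does not know $\sigma$ and needs no excitation from the reference.
- A controller with unbounded memory and error at most $2\sigma$. It adapts the nearest-neighbor idea of Xie and Guo [12] and shows that the lower bound is caused by the restriction on the controller.

Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 compares them with neighboring settings, including the cost function of [4], and Section 6 concludes.

## 2. Problem Definition

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k, \tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and output $y_k\in\mathbb R^m$. The matrix $C$ is known and normalized by $CC^\top=I$. The pair $(A,B)$ and the disturbance $w$ are unknown. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm.

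The reference is any sequence in $\mathbb R^m$ with $|r_k|\le1$. At time $k$ the controller receives $x_k$ and $r_k,\dots,r_{k+N}$, where $N\ge1$. The tracking error is $e_k=y_k-r_k$. With $z_k=(x_k,u_k)$ and $\theta=C[A\ \ B]$, we have $y_{k+1}=\theta z_k+Cw_k$.

**Definition 1 (Admissible plant).** The pair $(A,B)$ is *admissible* if $CB$ is invertible and all eigenvalues of $Z=A-B(CB)^{-1}CA$ lie in the open unit disk.

These are the minimum-phase plants of relative degree one. They have the stable inverse
$$\begin{aligned}u_k&=(CB)^{-1}(y_{k+1}-CAx_k-Cw_k),\\ x_{k+1}&=Zx_k+B(CB)^{-1}(y_{k+1}-Cw_k)+w_k.\end{aligned} \tag{2}$$

**Definition 2 (Error gain).** For a causal controller and a set $\mathcal P$ of admissible plants, let
$$g(\sigma)=\sup\ \limsup_{k\to\infty}|e_k|.$$
The supremum is over all $(A,B)\in\mathcal P$, all $x_0$, all references, and all disturbances with $\limsup_k|w_k|\le\sigma$.

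Only the asymptotic size of $w$ is constrained, so $g$ includes the requirement to recover from temporary faults. It also covers finitely many changes of the plant, since these amount to a disturbance of finite duration.

**Definition 3 (Finite-dimensional controller).** A *finite-dimensional controller* has the form
$$(s_{k+1},u_k)=F(s_k,x_k,r_k,\dots,r_{k+N},\xi_k),\qquad s_k\in\mathbb R^d.$$
Here $s_0$ is fixed, $\xi_k\in\mathbb R^q$ is an arbitrary fixed sequence, and $F$ is definable in an o-minimal expansion of the real field [13].

Some regularity of $F$ is necessary, since otherwise one real number could provide unrestricted access to the entire past. Our condition admits all semialgebraic maps. It also admits every finite formula built from real constants, arithmetic, $\exp$, $\log$, analytic functions restricted to compact boxes, and case distinctions [14]. Continuity is not required. The sequence $\xi_k$ may contain the time, step sizes, sinusoids or a realization of exploration noise.

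The class thus contains the usual gradient and least-squares controllers with projection, dead zones or resetting. It also contains finite banks of switched models, recurrent networks with standard activations, and the algorithm of [4] with a cap on its inner iterations.

**Problem 1.** Find the smallest order of $g(\sigma)$, as $\sigma\to0$, that a finite-dimensional controller can achieve.

## 3. Lower Bound for Finite-Dimensional Controllers

**Theorem 1 (Square-root lower bound).** *Let $(A,B)$ be admissible and $\bar\delta>0$. Suppose that $\mathcal P$ contains $(A,bB)$ for all $b\in[1,1+\bar\delta]$. Then, for every horizon $N$, every finite-dimensional controller satisfies*
$$\liminf_{\sigma\downarrow0}\frac{g(\sigma)}{\sqrt\sigma}>0.$$

Throughout this section we fix a controller for which this limit inferior is zero, and we assume $\bar\delta\le1$ without loss of generality. We first hide $K$ bits in the actuator. We then show that the closed loop reaches a state from which each bit can be read in $N$ steps. Finally, counting gives a contradiction for large $K$.

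### 3.1. An Actuator with Many Scales

By (2), there is a constant $\Lambda\ge\max\{1,\|A\|,\|B\|\}$ such that every trajectory of $x_{k+1}=Ax_k+B\tilde u_k$ satisfies, for $l\le k$,
$$\begin{aligned}|x_k|&\le\Lambda\max\{|x_l|,|y_{l+1}|,\dots,|y_k|\},\\ |\tilde u_k|&\le\Lambda\max\{|x_l|,|y_{l+1}|,\dots,|y_{k+1}|\},\end{aligned} \tag{3}$$
and
$$\limsup_k\max\{|x_k|,|\tilde u_k|\}\le\Lambda\limsup_k|y_k|. \tag{4}$$

Choose amplitudes $1=a_1>a_2>\dots>0$ such that the ratios $a_{j+1}/a_j$ are nonincreasing and
$$\frac{a_{j+1}}{a_j}\le\frac{\bar\delta}{16\Lambda^3},\qquad g(\sigma_j)<a_{j+1},\quad\text{where }\ \sigma_j=24\Lambda^3\frac{a_{j+1}^2}{a_j}. \tag{5}$$
This can be done recursively. Given $a_j$, the second condition reads $g(\sigma_j)/\sqrt{\sigma_j}<\sqrt{a_j/(24\Lambda^3)}$, which by assumption has arbitrarily small solutions $\sigma_j>0$. Set
$$\delta_j=8a_{j+1}/a_j,\qquad t_j=3\Lambda^2a_{j+1}\quad(j\ge1),\qquad t_0=\infty.$$
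Then $\bar\delta\ge\delta_1\ge\delta_2\ge\dots$ and $\sigma_j=\Lambda\delta_jt_j$.

Fix $K$ and a pattern $\varepsilon\in\{0,1\}^K$. For $j\le K$, an input lies in *band $j$* if $t_j<|u|\le t_{j-1}$. It lies in band $K+1$ if $|u|\le t_K$. Define $\beta(u)=1+\varepsilon_j\delta_j$ in band $j\le K$, and $\beta(u)=1$ in band $K+1$.

We connect the controller to the auxiliary plant
$$x_{k+1}=Ax_k+B\beta(u_k)u_k,\qquad x_0=0. \tag{6}$$
Estimates (3) and (4) apply with $\tilde u_k=\beta(u_k)u_k$, and $|u_k|\le|\tilde u_k|\le2|u_k|$.

The first lemma shows that the controller tracks well on (6) at every scale. Its proof also shows that the controller cannot keep probing the larger bands.

**Lemma 1.** *Let $j\le K$. If $\limsup_k|r_k|\le a_j$, then the closed loop with (6) satisfies $\limsup_k|e_k|<a_{j+1}$.*

*Proof.* We show by induction on $i=1,\dots,j$ that eventually $|u_k|\le t_{i-1}$, and that $\limsup|e_k|<a_{i+1}$. The first statement is trivial for $i=1$.

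Assume that it holds for $i$, and put $b=1+\varepsilon_i\delta_i$. The trajectory is also a closed-loop trajectory of the linear plant $(A,bB)\in\mathcal P$ with disturbance
$$w_k=(\beta(u_k)-b)Bu_k.$$
This disturbance vanishes in band $i$. In the bands with larger index, both $\beta(u_k)$ and $b$ lie in $[1,1+\delta_i]$, so $|w_k|\le\Lambda\delta_it_i=\sigma_i$. Hence $\limsup|e_k|\le g(\sigma_i)<a_{i+1}$.

If $i<j$, it follows that $\limsup|y_k|\le2a_{i+1}$. By (4), $\limsup|u_k|\le2\Lambda a_{i+1}<t_i$. This is the first statement for $i+1$. ∎

### 3.2. Reading the Pattern from One State

A reference segment $r_0,\dots,r_{k+N-1}$ determines $s_k$ and $x_k$. We call it *resting* if
$$r_k=\dots=r_{k+N-1}=0\qquad\text{and}\qquad|x_k|\le\Lambda a_{K+1}.$$
By Lemma 1 with $j=K$ and by (4), every finite segment becomes resting when sufficiently many zeros are appended.

Fix a unit vector $\bar v\in\mathbb R^m$. *Pulse $j$* continues a resting segment by $r_{k+N}=a_j\bar v$ and $N-1$ further zeros. This determines $u_k,\dots,u_{k+N-1}$. The pulse *succeeds* if $|e_{k+l}|<a_{j+1}$ for $l=1,\dots,N$.

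The next argument follows the locking-sequence idea of Blum and Blum [15].

**Lemma 2.** *For every pattern $\varepsilon$ there is a resting segment after which each of the pulses $1,\dots,K$ succeeds.*

*Proof.* Suppose not. Build an infinite reference by alternately appending zeros until the segment is resting, and appending a pulse that fails. Let $j$ be the smallest index used infinitely often. Then $\limsup|r_k|\le a_j$ and $\limsup|e_k|\ge a_{j+1}$, contrary to Lemma 1. ∎

**Lemma 3.** *If pulse $j$ succeeds, then $u_k,\dots,u_{k+N-2}$ lie in bands with index larger than $j$. Moreover,*
$$\Delta=CAx_{k+N-1}+CBu_{k+N-1}-a_j\bar v \tag{7}$$
*satisfies $|\Delta|<a_{j+1}$ if and only if $\varepsilon_j=0$.*

*Proof.* We have $|x_k|\le\Lambda a_{j+1}$ and $|y_{k+l}|<a_{j+1}$ for $1\le l<N$. By (3), the inputs $u_k,\dots,u_{k+N-2}$ and the state $x_{k+N-1}$ have norm at most $\Lambda^2a_{j+1}<t_j$. This proves the first claim.

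Let $u=u_{k+N-1}$. By (5),
$$2|CBu|\ge|y_{k+N}|-|CAx_{k+N-1}|\ge a_j-a_{j+1}-\Lambda^3a_{j+1}\ge a_j/2.$$
Thus $|u|\ge a_j/(4\Lambda)>t_j$. Also (3) gives $|u|\le2\Lambda a_j\le t_{j-1}$. So $u$ lies in band $j$, and
$$\Delta=e_{k+N}-\varepsilon_j\delta_jCBu.$$
The second claim follows from $|e_{k+N}|<a_{j+1}$ and $\delta_j|CBu|\ge\delta_ja_j/4=2a_{j+1}$. ∎

### 3.3. Counting the Readable Patterns

Definable families have finite Vapnik–Chervonenkis dimension. We use this result in the following form.

**Lemma 4** (Laskowski [16]; see [13, Chapter 5]). *Let $S\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$ be definable in an o-minimal structure. There is $\nu$ such that, for any points $p_1,\dots,p_M\in\mathbb R^{d_2}$, at most $(M+1)^\nu$ different sets $\{i:(\eta,p_i)\in S\}$ occur as $\eta$ ranges over $\mathbb R^{d_1}$.*

*Proof of Theorem 1.* Call $\eta=(s_k,x_k,\xi_k,\dots,\xi_{k+N-1})$ a *configuration*. Start the controller from $\eta$ with a pulse of height $a$. For the first $N-1$ steps, use the plant
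$$x_{k+l+1}=Ax_{k+l}+b_lBu_{k+l}$$
with prescribed gains $\mathbf b=(b_0,\dots,b_{N-2})$. Denote the resulting inputs by $U_l(\eta,a,\mathbf b)$, and the quantity (7), with $a$ in place of $a_j$, by $\Delta(\eta,a,\mathbf b)$.

These maps are finite compositions of definable maps, and they do not depend on $K$ or $\varepsilon$. Among the gains, $U_l$ depends only on $b_0,\dots,b_{l-1}$.

The *record* of $\eta$ is the list of truth values of
$$|U_l(\eta,a_j,\mathbf b)|\le t_i\qquad\text{and}\qquad|\Delta(\eta,a_j,\mathbf b)|<a_{j+1}$$
for all $0\le l\le N-2$, all $1\le i,j\le K$ and all $\mathbf b\in\{1,1+\delta_1,\dots,1+\delta_K\}^{N-1}$. It consists of $N$ fixed definable relations, each evaluated at no more than $(K+1)^{N+1}$ parameter points. By Lemma 4, the number of possible records is bounded by a polynomial in $K$.

For each pattern $\varepsilon$, let $\eta_\varepsilon$ be the configuration reached by a segment from Lemma 2. We recover $\varepsilon$ from the record of $\eta_\varepsilon$ by downward induction on $j$.

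Suppose that $\varepsilon_{j+1},\dots,\varepsilon_K$ are known, and consider pulse $j$ on the plant (6). If $l\le N-2$ and the actual gains $b_0,\dots,b_{l-1}$ are known, then the record gives the band of $u_{k+l}$. By Lemma 3 its index exceeds $j$, so the actual gain $b_l$ is known as well. In this way we obtain all of $\mathbf b$. The record then tells us whether $|\Delta|<a_{j+1}$, which by Lemma 3 gives $\varepsilon_j$.

Hence there are at least $2^K$ different records. This is impossible for large $K$. ∎

**Note 1.** The proof uses only isolated reference pulses and disturbances caused by a static actuator nonlinearity. It applies already to the scalar plant $x_{k+1}=bu_k+w_k$.

## 4. Tracking with the Optimal Exponent

We now construct a controller that matches Theorem 1. Let $\mathcal P$ be a compact set of admissible, controllable plants, and let
$$N\ge\ell:=(m+1)(n+1).$$

Write $|\cdot|_\infty$ for the largest absolute entry of a matrix and put $p=m(n+m)$. For $m\times(n+m)$ matrices, $\|\cdot\|\le\sqrt p\,|\cdot|_\infty$. Choose $M\ge1$ such that the compact semialgebraic set
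$$\Theta=\{\vartheta=[\vartheta_x\ \ \vartheta_u]:\ |\vartheta|_\infty\le M,\ |\det\vartheta_u|\ge1/M\}$$
contains $\theta$ for every plant in $\mathcal P$.

Let $\Pi$ be the nearest-point map onto $\Theta$ for $|\cdot|_\infty$, with ties broken lexicographically. It is semialgebraic, and $|\Pi(\theta')-\theta|_\infty\le2|\theta'-\theta|_\infty$ for every matrix $\theta'$.

### 4.1. Excitation by Means of the Moving Horizon

An arbitrary reference could cancel a fixed probing signal. We use the preview to prevent this.

For a word $v=(v_0,\dots,v_{\ell-1})$ in $\mathbb R^m$, let $H(v)$ be the Hankel matrix whose columns are the stacked windows $(v_t,\dots,v_{t+n})$, $0\le t\le\ell-n-1$. Let $\pi$ be the word that has the $i$-th unit vector at position $i(n+1)$, for $i=1,\dots,m$, and zeros elsewhere. The columns of $H(\pi)$ are one zero vector and all standard unit vectors, so $H(\pi)H(\pi)^\top=I$.

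**Definition 4 (Experiment).** An *experiment* with amplitude $h$ and model $\vartheta\in\Theta$ consists of $T$ blocks of $\ell$ steps, where $T$ is the least integer with $Th^2\ge16\ell^2$. It starts with the matrix $S=0$. A block beginning at time $k$ proceeds as follows.

1. With $\mathbf r=(r_{k+1},\dots,r_{k+\ell})$, form $X=H(\mathbf r)H(\pi)^\top+H(\pi)H(\mathbf r)^\top$.
2. Set $\varsigma=1$ if $\operatorname{tr}(SX)\le0$ and $\varsigma=-1$ otherwise. Replace $S$ by $S+\varsigma X$.
3. For $t=0,\dots,\ell-1$, apply the input $u_{k+t}$ determined by
$$\vartheta z_{k+t}=v_{k+t}:=r_{k+t+1}+\varsigma h\pi_t. \tag{8}$$

The result is the least-squares estimate $\tilde\theta=(\sum y_{k+1}z_k^\top)(\sum z_kz_k^\top)^{-1}$ over the experiment, if the inverse exists.

**Lemma 5.** *There is $\kappa\in(0,1]$, depending only on $\mathcal P$ and $\Theta$, with the following property. If $|w_k|\le\sigma\le\kappa h$ throughout an experiment, then $\tilde\theta$ exists and*
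$$|\tilde\theta-\theta|_\infty\le\frac{\sigma}{\kappa h}.$$
*This holds for every reference, every initial state and every $\vartheta\in\Theta$, whether or not $\vartheta$ stabilizes the plant.*

*Proof.* See Appendix A. ∎

### 4.2. Online Learning Algorithm

Probing with amplitude $h$ causes an error $h$ and leaves a model error of order $\sigma/h$. The best amplitude is therefore of order $\sqrt\sigma$, but $\sigma$ is unknown.

We search for it by backtracking, as in noisy binary search [17]. The controller keeps a stack $\theta_0,\dots,\theta_j$ of increasingly fine estimates. The entry at level $j$ is tested with amplitude $h_j=2M\cdot2^{-j}$.

**Algorithm 1 (Backtracking tracking controller).** Initialize $j=0$, $\theta_0=0$ and $\rho=0$. Repeat the following steps.

1. Run an experiment with amplitude $h_j$ and model $\vartheta=\Pi(\theta_j)$. After each time step, set
$$\rho\leftarrow\max\left\{\rho,\ \frac{|y_{k+1}-\vartheta z_k|}{1+|z_k|}\right\}.$$
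2. Test whether $\tilde\theta$ exists, $|\tilde\theta-\theta_j|_\infty\le h_j$ and $\rho\le5\sqrt p\,h_j$.
3. If the test is passed, *push*. Obtain $\theta_{j+1}$ by rounding each entry of $\tilde\theta$ to the nearest point of the grid $\theta_j+\frac{h_j}{4}\{-4,\dots,4\}^{m\times(n+m)}$. Increase $j$ by one and reset $\rho$ to zero.
4. If the test fails and $j>0$, *pop*. Remove $\theta_j$, decrease $j$ by one and keep $\rho$. If it fails at $j=0$, only reset $\rho$ to zero.

**Lemma 6.** *Algorithm 1 is a time-invariant finite-dimensional controller with semialgebraic $F$.*

*Proof.* Each normalized increment $4(\theta_{j+1}-\theta_j)/h_j$ takes one of $D=9^p$ values, which we label $0,\dots,D-1$. As in [18], the stack of labels is stored in one number $\tau\in[0,1)$. Pushing label $i$ replaces $\tau$ by $(i+\tau)/D$. Popping reads $i=\lfloor D\tau\rfloor$ and replaces $\tau$ by $D\tau-i$. Both maps are affine on $D$ pieces.

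Thus $h_j$, $\theta_j$ and $\tau$ suffice to operate the stack. The other registers are $\rho$, $S$, $\varsigma$, two counters, the previous regressor and the two least-squares sums. Each time step applies a fixed number of semialgebraic operations to them. ∎

### 4.3. Convergence Analysis

We show that correct coarse entries are never removed. As a consequence, large experiments eventually stop.

Fix $\sigma>\limsup|w_k|$ and let $J$ be the largest integer with $h_J^2\ge8\sigma/\kappa$. We take $\sigma$ so small that $J\ge1$ and $h_J\le1$. By maximality of $J$,
$$h_J<2\sqrt{8\sigma/\kappa}. \tag{9}$$

**Lemma 7.** *For all sufficiently large $k$,*
$$|e_{k+1}|\le h_J+5\sqrt p\,h_J(1+|z_k|). \tag{10}$$

*Proof.* The stack is finite at all times, so $\rho$ is reset infinitely often. We consider only the time after a reset beyond which $|w_k|\le\sigma$. At every level $j\le J$ we have $\sigma\le\kappa h_j$, and Lemma 5 gives
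$$|\tilde\theta-\theta|_\infty\le h_j/8. \tag{11}$$
Call a stack entry $\theta_i$ *good* if $i\le J$ and $|\theta_i-\theta|_\infty\le h_i/2$. The entry $\theta_0$ is good.

*A good entry always passes the test.* Suppose that a good entry $\theta_i$ is being tested. Only pops have occurred since the last reset. Hence all experiments since then used $\theta_i$ or entries stacked above it. Since $|\theta_{l+1}-\theta_l|_\infty\le h_l$, these entries are within $h_i/2+2h_i$ of $\theta$. Their projections are within $5h_i$ of $\theta$. Therefore
$$|y_{k+1}-\vartheta z_k|\le5\sqrt p\,h_i|z_k|+\sigma\le5\sqrt p\,h_i(1+|z_k|),$$
so $\rho\le5\sqrt p\,h_i$. By (11), also $|\tilde\theta-\theta_i|_\infty\le5h_i/8$, and the test is passed. In particular, good entries are never removed, and every reset comes from a push.

*A push from a level $j<J$ creates a good entry.* The rounding error is at most $h_j/8$. Together with (11), this gives $|\theta_{j+1}-\theta|_\infty\le h_j/4=h_{j+1}/2$.

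It follows that there are at most $J$ pushes from levels below $J$. An experiment at level $j$ is followed, possibly after some pops, by a push from a level $j'\le j$. The value of $\rho$ tested at that push includes the residuals of the experiment. Eventually $j'\ge J$ always holds. From then on all amplitudes are at most $h_J$, and all normalized residuals are at most $5\sqrt p\,h_J$. With (8), this proves (10). ∎

**Theorem 2 (Square-root upper bound).** *Let $\mathcal P$ be a compact set of admissible, controllable plants and let $N\ge(m+1)(n+1)$. There are $c,\sigma_0>0$ such that Algorithm 1 satisfies*
$$g(\sigma)\le c\sqrt\sigma\qquad\text{for }0\le\sigma<\sigma_0.$$
*For these disturbance levels, $x_k$ and $u_k$ are bounded.*

*Proof.* Take $\sigma>\limsup|w_k|$ as above. Let $c$ denote constants that are uniform over $\mathcal P$ and may change from line to line.

For large $k$, (2) gives $|z_k|\le c(1+|x_k|+|e_{k+1}|)$. If $\sigma$ is small, then $h_J$ is small by (9), and (10) yields
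$$|e_{k+1}|\le c\,h_J(1+|x_k|). \tag{12}$$

Let $Z^\top PZ-P=-I$ and $|x|_P^2=x^\top Px$. By compactness, these norms are uniformly equivalent to $|\cdot|$, and $|Zx|_P\le\lambda|x|_P$ with a uniform $\lambda<1$. From (2) and (12),
$$|x_{k+1}|_P\le(\lambda+c\,h_J)|x_k|_P+c.$$
For $\sigma$ below a uniform threshold, the factor is at most $(1+\lambda)/2$. Hence $\limsup|x_k|\le c$, and $u_k$ is bounded by (2).

Now (12) and (9) give $\limsup|e_k|\le c\sqrt\sigma$. Letting $\sigma$ decrease to $\limsup|w_k|$ completes the proof. ∎

Theorems 1 and 2 together solve Problem 1 in the following setting.

**Corollary 1.** *Let $\mathcal P$ be a compact set of admissible, controllable plants that contains a gain interval as in Theorem 1, and let $N\ge(m+1)(n+1)$. Then the optimal order of the error gain among finite-dimensional controllers is $\sqrt\sigma$.*

## 5. Comparison with Related Settings

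We now change one feature of the problem at a time: the reference class, the memory and the cost.

### 5.1. References Generated by an Exo-System

Suppose that the reference satisfies a known recursion $r_k+\sum_{i=1}^{n_r}\chi_ir_{k-i}=0$. Take an admissible nominal plant with parameter $\theta_{\rm nom}$, set $d_k=y_k-\theta_{\rm nom}z_{k-1}$, and choose $u_k$ from
$$\theta_{\rm nom}z_k=r_{k+1}+\sum_{i=1}^{n_r}\chi_id_{k+1-i}.$$
This is a linear internal-model controller [2], and $e_k=d_k+\sum_i\chi_id_{k-i}$.

For the nominal plant, the closed-loop matrix is block triangular with $Z$ and a nilpotent matrix on its diagonal. The loop is therefore uniformly stable for all nearby plants. For $w=0$, applying the recursion to the loop equations removes the reference and shows that $e_k\to0$. By linearity, $\limsup|e_k|\le c\sigma$.

Theorem 1 holds on every such neighborhood. Dropping the exo-system thus changes the achievable order from $\sigma$ to $\sqrt\sigma$.

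### 5.2. Controllers with Unbounded Memory

**Theorem 3.** *There is a causal controller with $N=1$, depending only on $n$, $m$ and $C$, with the following property. For every admissible plant, every reference and every bounded disturbance, $x_k$ and $u_k$ are bounded and*
$$\limsup_k|e_k|\le2\limsup_k|w_k|.$$
*The factor $2$ cannot be lowered, even for $n=m=1$.*

*Proof.* See Appendix B. ∎

This controller stores all past data and predicts from the nearest recent samples. It treats the linear plant nonparametrically, which is in line with Lemma 2: any controller with linear gain must be able to learn all the actuators (6).

### 5.3. Penalized Control Effort

The cost in [4] is $\frac12\sum_{i\ge k}\gamma^{i-k}\big((x_i-r_i)^\top Q(x_i-r_i)+u_i^\top Ru_i\big)$. The state references $r_i\in\mathbb R^n$ are set to zero beyond the horizon. Let $u^*_{A,B}$ be the optimal control law for the undisturbed plant, and let $\mathcal D$ be the set of plants for which $(\sqrt\gamma A,B)$ is stabilizable and $(Q,\sqrt\gamma A)$ is detectable.

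For this cost, exact convergence and recovery from transients are incompatible. This is why we have studied the tracking error. The mechanism is the closed-loop identification problem described by Polderman [19].

**Theorem 4.** *Let $Q\succeq0$, $Q\ne0$, $R\succ0$, $0<\gamma<1$ and $N\ge1$. Let $\mathcal U\subset\mathcal D$ be a nonempty open set on which the optimal closed loop is asymptotically stable. No causal controller, whatever its memory, achieves $u_k-u^*_{A,B}(x_k,r)\to0$ for all plants in $\mathcal U$, all constant references $r$ with $|r|\le1$, and all disturbances with $w_k\to0$.*

*Proof.* See Appendix C. ∎

This does not conflict with the disturbance-free convergence theorem of [4]. It shows that no rule for restarting the learning process can preserve asymptotic optimality under all vanishing disturbances.

### 5.4. Discussion

Theorem 1 limits what a controller can recall in real time. Algorithm 1 stores arbitrarily many bits in one register, but it needs many steps to reach an old one. An error $o(\sqrt\sigma)$ requires access to any stored bit within $N$ steps.

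The results have the following restrictions.

- The constant in Theorem 1 depends on the controller. A larger controller may behave linearly over a wider range of $\sigma$.
- The worst case is taken for each fixed realization of $\xi$. We make no claim about probabilistic guarantees for references and disturbances that are independent of the exploration noise.
- Algorithm 1 uses exact real arithmetic, and we do not bound its transients.
- We have not determined the optimal exponent for horizons shorter than $(m+1)(n+1)$, although Theorem 1 still applies to them.

## 6. Conclusion

We have determined what it costs a finite-dimensional controller to track without an exo-system. For minimum-phase plants of relative degree one with an uncertain actuator gain, no controller with o-minimal equations achieves a worst-case asymptotic error of smaller order than $\sqrt\sigma$. A backtracking controller attains this order on compact sets of controllable plants when the horizon is at least $(m+1)(n+1)$. An error linear in $\sigma$ is recovered with unbounded memory or, for small uncertainty, with a known exo-system.

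## Appendix A. Proof of Lemma 5

The proof is a quantitative form of the argument that an exciting input excites the state of a controllable system [20, 21].

*Excitation of $v$.* In each block, $\|X\|_F\le2\|H(\mathbf r)\|_F\le2\ell$. The choice of sign gives $\|S+\varsigma X\|_F^2\le\|S\|_F^2+4\ell^2$. At the end of the experiment, therefore, $\|S\|\le2\ell\sqrt T$. Since $h\sqrt T\ge4\ell$,
$$\sum_{\rm blocks}H(v)H(v)^\top\succeq Th^2I+hS\succeq\tfrac12Th^2I. \tag{13}$$

*Excitation of $z$.* By (8), $z_k=E\,(x_k,v_k)$ with the invertible matrix
$$E=\begin{bmatrix}I&0\\-\vartheta_u^{-1}\vartheta_x&\vartheta_u^{-1}\end{bmatrix}.$$
Thus $x_{k+1}=\bar Ax_k+\bar Bv_k+w_k$ with $[\bar A\ \ \bar B]=[A\ \ B]E$. This pair is controllable, because it arises from $(A,B)$ by state feedback and an invertible change of input.

Let $\sum_{i=0}^n\chi_i\lambda^i$, with $\chi_n=1$, be the characteristic polynomial of $\bar A$. For a unit vector $a$, write $a^\top E=[\alpha\ \ \beta]$ and $\zeta_k=a^\top z_k$. By the Cayley–Hamilton theorem,
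$$\sum_{i=0}^n\chi_i\zeta_{k+i}=\sum_{j=0}^nf_jv_{k+j}+\omega_k,\qquad f_j=\chi_j\beta+\sum_{i>j}\chi_i\alpha\bar A^{i-1-j}\bar B. \tag{14}$$
Here $\omega_k$ is linear in $w_k,\dots,w_{k+n-1}$, so $|\omega_k|\le c_1\sigma$ uniformly.

If all $f_j$ vanished, then considering $f_n,f_{n-1},\dots,f_0$ in turn would give $\beta=0$ and $\alpha\bar A^i\bar B=0$ for all $i<n$. Controllability would imply $a=0$. Hence, by compactness, $|(f_0,\dots,f_n)|\ge c_2>0$ uniformly in the plant, $\vartheta$ and $a$.

Take the Euclidean norm of (14) over all windows contained in a block of the experiment. There are at most $T\ell$ of them. With (13),
$$\Big(\sum_i|\chi_i|\Big)\Big(\sum_k\zeta_k^2\Big)^{1/2}\ge c_2h\sqrt{T/2}-c_1\sigma\sqrt{T\ell}.$$
The coefficients $\chi_i$ are uniformly bounded. If $\sigma/h$ is below a uniform threshold, it follows that $\sum z_kz_k^\top\succeq c_3^2Th^2I$ with a uniform $c_3>0$.

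*Estimation error.* The matrix with columns $Cw_k$ has norm at most $\sigma\sqrt{T\ell}$. Hence $\|\tilde\theta-\theta\|\le\sigma\sqrt\ell/(c_3h)$, and the lemma holds for sufficiently small $\kappa$. ∎

## Appendix B. Proof of Theorem 3

We combine a projection estimator as in [3] with nearest-neighbor prediction as in [12].

*Estimator.* Start with $\hat\theta_0=[0\ \ I]$ and $D_0=1$, and let $\rho_k=y_{k+1}-\hat\theta_kz_k$. If $|\rho_k|>D_k$, perform the update
$$D_{k+1}=D_k+1,\qquad\hat\theta_{k+1}=\hat\theta_k+\alpha_k\frac{\rho_kz_k^\top}{1+|z_k|^2}.$$
Otherwise keep both values. Choose $\alpha_k\in\{\frac12,1\}$ so that the input block of $\hat\theta_{k+1}$ remains invertible. This is possible because its determinant is affine in $\alpha_k$ and nonzero at $\alpha_k=0$.

*Control law.* For $i<k$, put $d_i(z)=|z-z_i|+1/(i+1)$ and $\mu_k(z)=\min_{i<k}d_i(z)$. Let the weights $\lambda_i(z)$ be proportional to $\max\{2\mu_k(z)-d_i(z),0\}$ and sum to one. Let $\bar\rho_i$ be the projection of $\rho_i$ onto the ball of radius $D_k$. Define $f_0=0$ and
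$$f_k(z)=\sum_{i<k}\lambda_i(z)\bar\rho_i.$$
Choose $u_k$ such that $\hat\theta_kz_k+f_k(z_k)=r_{k+1}$. A solution exists by Brouwer's fixed point theorem, since $f_k$ is continuous and bounded and the input block is invertible. Then
$$e_{k+1}=\rho_k-f_k(z_k),\qquad|f_k(z_k)|\le D_k. \tag{15}$$

*There are finitely many updates.* Suppose not, so that $D_k\to\infty$. Let $V_k=\|\hat\theta_k-\theta\|_F^2$ and note that $(\hat\theta_k-\theta)z_k=Cw_k-\rho_k$. Once $D_k\ge4\sup_i|w_i|$, each update gives
$$V_{k+1}-V_k\le\alpha_k\frac{2|\rho_k||w_k|-|\rho_k|^2}{1+|z_k|^2}\le-\frac{|\rho_k|^2}{4(1+|z_k|^2)}.$$
Hence $|\rho_k|^2/(1+|z_k|^2)\to0$ along the update times.

For an update time $k$, let $k'$ maximize $|\rho_i|$ over $i\le k$. Then $|\rho_{k'}|>D_k\ge D_{k'}$. So $k'$ is an update time, and $k'\to\infty$ with $k$. By (15), $|y_{i+1}|\le3|\rho_{k'}|$ for all $i\le k'$. Now (2) gives $|z_{k'}|\le c|\rho_{k'}|$ with $c$ independent of $k$, which is a contradiction.

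*Error bound.* After the last update, $\hat\theta$ and $D$ are constant and $|\rho_k|\le D$. By (15) and (2), $z_k$ is bounded.

Given $\epsilon>0$, cover the range of $z_k$ by finitely many sets of diameter $\epsilon$. For all but finitely many $k$, some $z_i$ with $1/\epsilon\le i<k$ lies in the same set as $z_k$. Hence $\mu_k(z_k)\to0$.

Uniformly over the indices with $\lambda_i(z_k)>0$, we thus have $|z_k-z_i|\to0$ and $i\to\infty$. For large $k$ these indices satisfy $\bar\rho_i=\rho_i=(\theta-\hat\theta)z_i+Cw_i$. Therefore
$$e_{k+1}=\sum_i\lambda_i(z_k)\big[(\theta-\hat\theta)(z_k-z_i)+C(w_k-w_i)\big],$$
which proves the bound.

*The factor is optimal.* Suppose that a controller achieves a factor $c<2$ for all plants $x_{k+1}=bu_k+w_k$ with $b\ne0$. Take $b=1$, $r\equiv1$, $\sigma>0$ and $b'=1+\sigma/(1+3\sigma)$.

After any finite history, let $w_k$ be $(b'-1)u_k$ clipped to $[-\sigma,\sigma]$. Then eventually $|u_k-1|<3\sigma$, and the clipping becomes inactive. The trajectory is then one of the plant $b'$ with eventually zero disturbance, so $u_k\to1/b'$.

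A single late step with $w_k=-\sigma$ now causes an error arbitrarily close to $\sigma+\sigma/(1+4\sigma)$. Repeating this procedure forever contradicts $c<2$ when $\sigma$ is small. ∎

## Appendix C. Proof of Theorem 4

Let $P$ be the stabilizing solution of the discounted Riccati equation and put $\Psi=R+\gamma B^\top PB$. For a constant reference, dynamic programming gives $u^*_{A,B}(x,r)=L_xx+\sum_{j=1}^NL_jr$, where
$$L_x=-\gamma\Psi^{-1}B^\top PA,\qquad L_j=\gamma^j\Psi^{-1}B^\top(A_c^\top)^{j-1}Q,\qquad A_c=A+BL_x.$$
These matrices are real analytic on the open set $\mathcal D$. This set is connected, because scaling $A$ to zero stays in $\mathcal D$ and every pair $(0,B)$ belongs to it.

When $I-A_c$ is invertible, let $(\bar x,\bar u)$ be the equilibrium of the optimal loop. The plants
$$A_\delta=(1-\delta)A+\delta I,\qquad B_\delta=(1-\delta)B$$
all satisfy $\bar x=A_\delta\bar x+B_\delta\bar u$. Fix a unit vector $r$ with $Qr\ne0$ and define
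$$\varphi(A,B)=\frac{d}{d\delta}\Big|_{\delta=0}u^*_{A_\delta,B_\delta}(\bar x,r).$$
The function $\det(I-A_c)\,\varphi$ extends analytically to $\mathcal D$.

We evaluate $\varphi$ at $A=0$. There $\bar x=BL_1r$, and $P=Q+O(\delta^2)$ along the perturbation. With $W=\Psi^{-1}R$ we have $L_1B=I-W$. The derivatives at $\delta=0$ are
$$\dot L_x\bar x=-(I-W)L_1r,\qquad\dot L_1=(I-2W)L_1,\qquad\dot L_2=\gamma WL_1,$$
and $\dot L_j=0$ for $j\ge3$. Thus $\varphi=-WL_1r$ for $N=1$, and $\varphi=-(1-\gamma)WL_1r$ for $N\ge2$. Both are nonzero if $B^\top Qr\ne0$.

By analyticity, $\varphi\ne0$ at some $(A,B)\in\mathcal U$. Choose $\delta\ne0$ so small that $(A_\delta,B_\delta)\in\mathcal U$ and $u^*_{A_\delta,B_\delta}(\bar x,r)\ne\bar u$.

Suppose that a controller with the stated property exists, and run it on $(A,B)$ with $w=0$. Since $A_c$ is stable, $(x_k,u_k)\to(\bar x,\bar u)$. The same trajectory arises on $(A_\delta,B_\delta)$ with the disturbance $w_k=\delta(x_{k+1}-x_k)$, which tends to zero. For that plant, $u_k-u^*_{A_\delta,B_\delta}(x_k,r)$ has a nonzero limit, which is a contradiction. ∎

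## References

[1] B. Kiumarsi, F. L. Lewis, H. Modares, A. Karimpour, M.-B. Naghibi-Sistani, Reinforcement Q-learning for optimal tracking control of linear discrete-time systems with unknown dynamics, Automatica 50 (2014).

[2] B. A. Francis, W. M. Wonham, The internal model principle of control theory, Automatica 12 (1976).

[3] G. C. Goodwin, P. J. Ramadge, P. E. Caines, Discrete-time multivariable adaptive control, IEEE Trans. Automat. Control 25 (1980).

[4] F. Köpf, J. Westermann, M. Flad, S. Hohmann, Adaptive optimal control for reference tracking independent of exo-system dynamics, Neurocomputing 405 (2020).

[5] B. D. O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, Automatica 21 (1985).

[6] K. S. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, Kybernetika 33 (1997) 17–40.

[7] I. D. Landau, R. Lozano, M. M'Saad, A. Karimi, Adaptive Control: Algorithms, Analysis and Applications, 2nd ed., Springer, 2011.

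[8] D. E. Miller, M. T. Shahab, Classical d-step-ahead adaptive control revisited: linear-like convolution bounds and exponential stability, arXiv:1902.09372.

[9] I. Karafyllis, M. Krstic, Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties, arXiv:2311.07938.

[10] M. Bin, D. Astolfi, L. Marconi, About robustness of control systems embedding an internal model, arXiv:2010.08794.

[11] J. Zha, Z. Zhang, Robust output regulation of uncertain linear time-varying systems, arXiv:2601.17464.

[12] L.-L. Xie, L. Guo, How much uncertainty can be dealt with by feedback?, IEEE Trans. Automat. Control 45 (2000).

[13] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[14] L. van den Dries, A. Macintyre, D. Marker, The elementary theory of restricted analytic fields with exponentiation, Ann. of Math. 140 (1994).

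[15] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Information and Control 28 (1975).

[16] M. C. Laskowski, Vapnik–Chervonenkis classes of definable sets, J. London Math. Soc. 45 (1992).

[17] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994).

[18] H. T. Siegelmann, E. D. Sontag, On the computational power of neural nets, J. Comput. System Sci. 50 (1995).

[19] J. W. Polderman, On the necessity of identifying the true parameter in adaptive LQ control, Systems Control Lett. 8 (1986).

[20] J. C. Willems, P. Rapisarda, I. Markovsky, B. L. M. De Moor, A note on persistency of excitation, Systems Control Lett. 54 (2005).

[21] J. Coulson, H. J. van Waarde, J. Lygeros, F. Dörfler, A quantitative notion of persistency of excitation and the robust fundamental lemma, IEEE Control Systems Lett. 7 (2023).
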